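# A Sharp Residual Bound for Set-Valued Variational Inclusions That Are Strongly Monotone for Some Selections

Claude

*Autonomous unpublished manuscript*

**Abstract** Alansari, Akram and Dilshad study a system of variational-like inclusions with set-valued mappings. These mappings are $\xi$-Lipschitz in the Hausdorff metric and satisfy the strong monotonicity inequality, with constant $c$, for *some* pair of values at any two points. We determine how small a residual these assumptions guarantee for an inclusion $z\in P(x)+W(x)$ in a real Hilbert space, with $W$ maximal monotone. If every value of $P$ lies in a ball of radius $r$, the infimum of the residual is at most $r\sqrt{\log(1+\xi/c)+2}$. A resolvent algorithm approaches this bound at a cost independent of the dimension. For $\xi/c>e^9$, we construct a convex-valued example in infinite dimension in which every residual is at least $r\sqrt{\log(\xi/c)-9}$. In $\mathbb R^n$, no deterministic algorithm using at most $n/3-1$ evaluations can guarantee a residual below this level. A second convex-valued example in infinite dimension has residuals bounded away from zero although $\xi=c$.

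**Keywords** Variational inclusion, Set-valued mapping, Strong monotonicity, Resolvent operator, Minimal displacement, Lower bound.

**AMS 2010 subject classifications** 49J40, 47H04, 47H05, 47J25

## 1. Introduction

Since the work of Hartman and Stampacchia [8], strong monotonicity and Lipschitz continuity have been standard assumptions for variational inequalities. Together they make a projection or resolvent step contractive. For set-valued data, such a step is usually combined with the selection rule of Nadler [15].

There are three ways to impose strong monotonicity on a set-valued mapping $P$. If the inequality is required for all $u\in P(x)$ and all $v\in P(y)$, then a Lipschitz mapping is necessarily single-valued; see [11, 13]. If every $u$ is required to have a suitable $v$, one obtains, up to sign, the relaxed one-sided Lipschitz condition. Existence theorems and algorithms for that condition were given by Beyn and Rieger [4] and by Rieger and Weth [16]. Alansari, Akram and Dilshad [1, Definition 1.3(iii)] require the inequality only for some $u$ and some $v$. Under this assumption they state convergence theorems for a Mann-type algorithm and a parallel S-iterative algorithm.

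In this paper, we find the accuracy that the third assumption can guarantee. Let $\kappa=\xi/c$ be the ratio of the Lipschitz and monotonicity constants, and suppose that each value of $P$ lies in a ball of radius $r$. Let $\mathcal R(\kappa)$ be the supremum of
$$\frac1r\,\inf_x d\big(z,P(x)+W(x)\big)$$
over all real Hilbert spaces, all such $P$, all maximal monotone $W$ and all $z$. We prove that
$$\log\kappa-9\ \le\ \mathcal R(\kappa)^2\ \le\ \log(1+\kappa)+2,\qquad \mathcal R(\kappa)\ge\mathcal R(1)>0\qquad(\kappa\ge1). \tag{1}$$
In particular, $\mathcal R(\kappa)=\sqrt{\log\kappa}+o(1)$ as $\kappa\to\infty$. The lower bounds have convex values and give instances of the system in [1]. They show that the solvability asserted there fails for set-valued data, and that tightening the numerical conditions does not restore it.

The closest earlier results that we know are of two kinds. Iusem, Kassay and Sosa [9] proved finite-dimensional surjectivity theorems for premonotone operators, a class that contains the $\varepsilon$-monotone operators of [10]. In infinite dimension, Benyamini, Lin and Sternfeld [3, 12] constructed Lipschitz self-mappings of convex sets whose minimal displacement, in the sense of Goebel [6], is positive. For a self-mapping of a ball, that displacement never exceeds the radius. In (1), by contrast, the ratio of the residual to the radius is unbounded. We are not aware of an earlier determination of its growth.

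Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal{CB}(\mathcal H)$ is the family of its nonempty closed bounded subsets, and $\mathcal D$ is the Hausdorff metric. Logarithms are natural. We use Minty's theorem [14]: if $W$ is maximal monotone and $\lambda>0$, then $(W+\lambda I)^{-1}$ is everywhere defined, single-valued and $1/\lambda$-Lipschitz.

**Definition 1.1.** Let $0<c\le\xi$ and $r>0$. A mapping $P:\mathcal H\to\mathcal{CB}(\mathcal H)$ belongs to $\mathcal M(c,\xi,r)$ if, for all $x,y\in\mathcal H$,

(i) $\mathcal D(P(x),P(y))\le\xi\|x-y\|$;

(ii) $\langle u-v,x-y\rangle\ge c\|x-y\|^2$ for some $u\in P(x)$ and some $v\in P(y)$;

(iii) $P(x)$ is contained in a closed ball of radius $r$.

Conditions (i) and (ii) are those of [1]. Condition (iii) supplies a scale, without which the residual cannot be bounded.

**Example 1.1.** Let $\mathcal H=\mathbb R$, $t>0$ and $P(x)=\{\max(x,t),\min(x,-t)\}$. Then (i) and (ii) hold with $c=\xi=1$, while $d(0,P(x))=t$ for every $x$.

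**Lemma 1.1.** *Let $P\in\mathcal M(c,\xi,r)$. One can choose $F(x)\in\overline{\operatorname{co}}\,P(x)$ so that $\|v-F(x)\|\le r$ for all $v\in P(x)$. Every such choice satisfies*
$$\langle F(x)-F(y),x-y\rangle\ge c\|x-y\|^2-2r\|x-y\|. \tag{2}$$

*Proof.* Project the centre of the ball in (iii) onto $\overline{\operatorname{co}}\,P(x)$. This does not increase its distance to any point of $P(x)$. Replacing $u,v$ in (ii) by $F(x),F(y)$ gives (2). □

Our examples are built in $L^2(0,1)$. We write $x=x^+-x^-$ for the decomposition into positive and negative parts, and define the *running norm*
$$t_x(s)=\Big(\int_0^s x^2\Big)^{1/2}.$$

**Lemma 1.2.** (i) *For every nonnegative Borel function $f$,*
$$\int_0^1x^2f(t_x)\,ds=\int_0^{\|x\|}2tf(t)\,dt .$$
(ii) *Let $g:[0,\infty)\to[-m,m]$ be Lipschitz and piecewise $C^1$, and let $|\gamma|\le m$. Then $x\mapsto x^+g(t_{x^+})+\gamma x^-$ is Lipschitz on $L^2(0,1)$ with constant*
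$$m+\Big(\int_0^\infty 2t\,g'(t)^2\,dt\Big)^{1/2}.$$

*Proof.* Part (i) is the change of variables for the nondecreasing absolutely continuous function $t_x^2$.

For (ii), put $x_\theta=x+\theta(y-x)$, $0\le\theta\le1$. For fixed $s$, the function $\theta\mapsto t_{x_\theta^+}(s)$ is $\|x-y\|$-Lipschitz. Hence the image of $x_\theta$, evaluated at $s$, is a Lipschitz function of $\theta$. Its derivative is bounded in absolute value, almost everywhere, by
$$m|x(s)-y(s)|+x_\theta^+(s)\,\big|g'(t_{x_\theta^+}(s))\big|\,\|x-y\|.$$
At a corner of $g$, we take the larger one-sided value of $|g'|$. Now integrate in $\theta$, and apply Minkowski's integral inequality and (i). □

## 2. Formulation of the Problem and Approximate Existence Results

Let $P\in\mathcal M(c,\xi,r)$, let $W$ be maximal monotone and let $z\in\mathcal H$. We consider the inclusion
$$z\in P(x)+W(x). \tag{3}$$
Its *residual* at $x$ is $d(z,P(x)+W(x))$. When $W$ is the subdifferential of a proper lower semicontinuous convex functional, (3) is a set-valued mixed variational inequality.

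To relate (3) to the system GSMVLIP of [1], take there $g_i=I$ and $\phi_i=0$, together with the data of [1, Example 1.3]:
$$\eta_i(y,x)=x-y,\qquad M_i(a,b)=a-b,\qquad A_i=3I,\qquad B_i=2I.$$
Both resolvents are then the identity. In the notation of [1], $L_i=1$, $\theta_1=\theta_3=0$, and the constants $\mu_i>0$ may be arbitrarily small. The system asks for $x,y\in\mathcal H$, $v\in P(x)$ and $u\in Q(y)$ such that
$$e_1:=N_1(u,v)+x-y=0,\qquad e_2:=N_2(v,u)+y-x=0. \tag{4}$$
We measure its residual by $\|e_1\|+\|e_2\|$. Two special cases will be used.

(a) Let $Q=\frac12I$, $N_1(u,v)=u$ and $N_2(v,u)=v-u$. Then $e_1=x-y/2$ and $e_1+e_2=v$. Hence the infimum of the residual of (4) equals $\inf_xd(0,P(x))$. For $c=\kappa^{-2}$ and $\xi=\kappa^{-1}$, we have $\theta_2=\frac12$ and $\theta_4=\sqrt{1-\kappa^{-2}}$, and $\gamma_1'$ may be arbitrarily small. Condition (iii) of [1, Theorem 2.2] therefore holds with $T=I$ and $\beta_n=1$. The condition $\Theta<1$ of [1, Theorem 3.1] holds whenever $S_1,S_2$ are $\frac12$-contractions.

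(b) Let $Q=P$, $N_1(u,v)=u$, $N_2(v,u)=v$ and $c=\xi=1$. Then all four constants $\theta_i$ vanish, and $\gamma_1',\gamma_2'$ may be arbitrarily small. Thus $\Theta$ may be arbitrarily small.

We first give an algorithm for (3). Suppose that a pair $a_0\in W(x_0)$ is given. After a translation we may assume that $x_0=0$. Choose $F$ as in Lemma 1.1, and put
$$f_0=F(0)+a_0,\qquad \Gamma=\{(x,F(x)+a):a\in W(x)\}.$$
By (2) and the monotonicity of $W$,
$$\langle f-f',x-x'\rangle\ge c\|x-x'\|^2-2r\|x-x'\|,\qquad (x,f),(x',f')\in\Gamma. \tag{5}$$

The algorithm solves a strongly regularized problem by Nadler's method and then removes the regularization in small steps. Recursive regularization was used to obtain small residuals in stochastic problems by Allen-Zhu [2] and by Chen and Luo [5]. The centres of regularization are updated by the online gradient method of Zinkevich [17].

**Algorithm 2.1.** Fix $\tau>0$, numbers $\lambda_0>\lambda_1>\dots>\lambda_m=0$ with $\lambda_0>\xi$, and $\xi'\in(\xi,\lambda_0)$. For $1\le j\le m$, set
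$$h_j=\lambda_{j-1}-\lambda_j,\qquad \nu_j=c+\lambda_j,\qquad \delta_0^2=r^2+\tau,\qquad \delta_j^2=\delta_{j-1}^2+\frac{r^2h_j}{\nu_j}+\tau .$$
The procedures $\mathrm{Solve}_j(z)$, $z\in\mathcal H$, are defined recursively.

*Level $0$.* Start from $x_0=0$ and $v_0\in P(0)$. Compute
$$x_{k+1}=(W+\lambda_0I)^{-1}(z-v_k),$$
and choose $v_{k+1}\in P(x_{k+1})$ with $\|v_{k+1}-v_k\|\le\xi'\|x_{k+1}-x_k\|$. As soon as $\|v_{k+1}-v_k\|\le\delta_0-r$, return
$$x=x_{k+1},\qquad f=F(x)+z-v_k-\lambda_0x.$$

*Level $j\ge1$.* Set
$$R=\frac{\|z-f_0\|+\delta_{j-1}+2r}{\nu_j},\quad B=\delta_{j-1}+2h_jR,\quad N=\Big\lceil\Big(\frac{2h_jRB}{\tau}\Big)^2\Big\rceil,\quad \alpha=\frac{R}{B\sqrt N}.$$
Let $\Pi_R$ be the projection onto the closed ball of radius $R$ about $0$. Start from $w_1=0$, and for $k=1,\dots,N$ compute
$$(x_k,f_k)=\mathrm{Solve}_{j-1}(z+h_jw_k),\qquad q_k=f_k+\lambda_jx_k-z,\qquad w_{k+1}=\Pi_R(w_k-\alpha q_k).$$
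Return a pair $(x_k,f_k)$ for which $\|q_k\|$ is least.

**Lemma 2.1.** *The procedure $\mathrm{Solve}_j(z)$ returns $(x,f)\in\Gamma$ with $\|f+\lambda_jx-z\|\le\delta_j$. The number of evaluations of $P$ and of the resolvent is bounded in terms of $c,\xi,r$, the parameters of the algorithm and an upper bound for $\|z-f_0\|$.*

*Proof.* At level $0$, the choice of $v_{k+1}$ is possible because $\xi'>\xi$. Since $0=(W+\lambda_0I)^{-1}(a_0)$, induction gives
$$\|v_{k+1}-v_k\|\le(\xi'/\lambda_0)^{k+1}\big(\|z-f_0\|+r\big).$$
This bounds the number of steps. The returned pair lies in $\Gamma$, and
$$\|f+\lambda_0x-z\|=\|F(x_{k+1})-v_k\|\le r+\|v_{k+1}-v_k\|\le\delta_0 .$$

Now let $j\ge1$, and write $h=h_j$, $\nu=\nu_j$ and $\delta=\delta_{j-1}$. The induction hypothesis says that
$$\|q_k+h(x_k-w_k)\|\le\delta. \tag{6}$$
Applying (5) to $(x_k,f_k)$ and $(0,f_0)$, we get
$$(\nu+h)\|x_k\|^2-2r\|x_k\|\le\langle f_k+\lambda_{j-1}x_k-f_0,x_k\rangle\le\big(\delta+\|z-f_0\|+hR\big)\|x_k\|.$$
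Hence $\|x_k\|\le R$, and (6) gives $\|q_k\|\le B$.

Put $\bar x=\frac1N\sum_kx_k$. Since $\|\bar x\|\le R$,
$$2\alpha\langle q_k,w_k-\bar x\rangle\le\|w_k-\bar x\|^2-\|w_{k+1}-\bar x\|^2+\alpha^2B^2.$$
Summing over $k$ yields
$$\frac1N\sum_k\langle q_k,w_k-\bar x\rangle\le\frac{RB}{\sqrt N}. \tag{7}$$
On the other hand, (5) and the inequality $\nu s^2-2rs\ge-r^2/\nu$ give
$$\frac1N\sum_k\langle q_k,x_k-\bar x\rangle=\frac1{2N^2}\sum_{k,l}\langle q_k-q_l,x_k-x_l\rangle\ge-\frac{r^2}{2\nu}. \tag{8}$$
By (6), $\|q_k\|^2\le\delta^2+2h\langle q_k,w_k-x_k\rangle$. It follows from (7) and (8) that
$$\frac1N\sum_k\|q_k\|^2\le\delta^2+\frac{hr^2}{\nu}+\frac{2hRB}{\sqrt N}\le\delta_j^2 .$$
Finally, level $j$ makes $N$ calls to level $j-1$, each at a point within $\|z-f_0\|+hR$ of $f_0$. The bound on the cost follows by induction. □

**Theorem 2.1.** *Let $P\in\mathcal M(c,\xi,r)$ and $\kappa=\xi/c$. Let $W$ be maximal monotone and $z\in\mathcal H$. Then*
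$$\inf_xd\big(z,P(x)+W(x)\big)\le r\sqrt{\log(1+\kappa)+2}.$$
*For every $\varepsilon>0$, Algorithm 2.1 with suitable parameters finds a point whose squared residual is at most $r^2(\log(1+\kappa)+2)+\varepsilon$. Its number of evaluations is bounded in terms of $c,\xi,r,\varepsilon$ and an upper bound for $d(z,P(x_0)+a_0)$, independently of $\mathcal H$.*

*Proof.* The sum $\sum_jh_j/\nu_j$ is a Riemann sum for $\int_0^{\lambda_0}d\lambda/(c+\lambda)$. Take $\lambda_0$ close to $\xi$, then a fine partition, and then $\tau$ small, so that
$$\delta_m^2\le r^2\big(1+\log(1+\kappa)\big)+\varepsilon.$$
By Lemma 2.1, $\mathrm{Solve}_m(z)$ gives $x$ and $a\in W(x)$ such that $q=F(x)+a-z$ has norm at most $\delta_m$. Since $F(x)\in\overline{\operatorname{co}}\,P(x)$, we have $\inf_{v\in P(x)}\langle v-F(x),q\rangle\le0$. Therefore
$$d\big(z,P(x)+a\big)^2=\inf_{v\in P(x)}\|q+v-F(x)\|^2\le\delta_m^2+r^2.$$
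The assertion on the cost follows from $\|z-f_0\|\le d(z,P(x_0)+a_0)+r$. □

## 3. Lower Bounds via Running Norms

In this section, $W=0$ and $z=0$. Cutting a function according to its accumulated norm is a familiar device in examples on minimal displacement and retractions; see [6, 7]. Here we divide a function by its running norm. Every scale of the running norm then contributes equally to the squared residual, while the total loss of monotonicity stays bounded.

Two reductions will be used. First, if $P\in\mathcal M(c,\xi,r)$ and $\alpha,\beta>0$, then
$$\alpha P(\beta\,\cdot)\in\mathcal M(\alpha\beta c,\alpha\beta\xi,\alpha r),$$
and the residuals are multiplied by $\alpha$. Second, every infinite-dimensional Hilbert space is isometric to $L^2(0,1)\oplus\mathcal H'$ for some $\mathcal H'$. An example on $L^2(0,1)$ extends to this space by $(x,x')\mapsto P(x)\times\{cx'\}$, with the same constants and the same lower bound.

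**Theorem 3.1.** *Let $\mathcal H$ be infinite-dimensional, $r>0$ and $\kappa=\xi/c>e^9$. There is a convex-valued $P\in\mathcal M(c,\xi,r)$ such that*
$$d(0,P(x))\ge r\sqrt{\log\kappa-9}\qquad\text{for all }x\in\mathcal H.$$

*Proof.* We may take $\mathcal H=L^2(0,1)$, $c=1$, $\xi=\kappa$ and $r=\sqrt2$. Put
$$\sigma=4/\kappa,\qquad \ell=\sqrt2\,\big(\sqrt{\log\kappa}+1\big),\qquad a_x=\big(\sigma^2+t_{x^+}^2\big)^{1/2}.$$
By Lemma 1.2(i), for nonnegative Borel $f$,
$$\int_0^1(x^+)^2f(a_x)\,ds=\int_\sigma^{a_x(1)}2af(a)\,da. \tag{9}$$
Regarding $\ell$ as a constant function, define
$$G(x)=\frac{x^+}{a_x}+\frac{x^-}{\sigma},\qquad F(x)=x-G(x)-\ell,\qquad b(x)=x^+\Big(\frac1{a_x}-1\Big)^+,$$
$$K(x)=\{p:\|p\|\le\sqrt2,\ \langle p,b(x)\rangle\le6\},\qquad P(x)=F(x)+K(x). \tag{10}$$
Each $P(x)$ is closed and convex, contains $F(x)$, and lies in the ball of radius $\sqrt2$ about $F(x)$.

*Step 1: Lipschitz continuity.* The function $g(t)=(\sigma^2+t^2)^{-1/2}$ satisfies
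$$0\le g\le\frac1\sigma,\qquad \int_0^\infty2t\,g'(t)^2\,dt=\frac1{2\sigma^2}.$$
Lemma 1.2(ii), applied to $g$ and to $(g-1)^+$, shows that $G$ and $b$ are $2/\sigma$-Lipschitz.

Let $p\in K(x)$ and $\Delta=\|b(x)-b(y)\|$. The point $6p/(6+\sqrt2\Delta)$ lies in $K(y)$ and is within $\Delta/3$ of $p$. Hence $P$ is $\mathcal D$-Lipschitz with constant
$$1+\frac2\sigma+\frac2{3\sigma}\le\frac4\sigma=\kappa.$$

*Step 2: the loss of monotonicity.* Fix $x,y$, and put
$$w=x^+-y^+,\qquad \rho=(a_x^2+a_y^2)^{1/2},\qquad E=\int_0^1\frac{w^2}{\rho}.$$
We claim that
$$\langle G(x)-G(y),x-y\rangle\le\sqrt2\,E. \tag{11}$$
First, we have the pointwise inequality
$$\big(G(x)-G(y)\big)(x-y)\le\Big(\frac{x^+}{a_x}-\frac{y^+}{a_y}\Big)w. \tag{12}$$
It is an equality where $x,y\ge0$. Where $x,y<0$, its left side is nonpositive and its right side is zero. Where $x\ge0>y$, its left side equals
$$\frac{x^2}{a_x}+x|y|\Big(\frac1{a_x}-\frac1\sigma\Big)-\frac{y^2}\sigma\le\frac{x^2}{a_x}.$$
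The remaining case is symmetric.

By (9), the integral of the right side of (12) is
$$2\big(a_x(1)+a_y(1)-2\sigma\big)-\int_0^1x^+y^+\Big(\frac1{a_x}+\frac1{a_y}\Big).$$
We have $a_x+a_y\le\sqrt2\rho$, $\rho(0)=\sqrt2\sigma$ and $1/a_x+1/a_y\ge2\sqrt2/\rho$. So this integral is at most
$$2\sqrt2\big(\rho(1)-\rho(0)\big)-2\sqrt2\int_0^1\frac{x^+y^+}\rho=\sqrt2\int_0^1\frac{(x^+)^2+(y^+)^2-2x^+y^+}{\rho}=\sqrt2\,E.$$
This proves (11).

*Step 3: choice of the selections.* We find $p$ such that
$$p\in K(x),\qquad -p\in K(y),\qquad \langle p,x-y\rangle\ge E/\sqrt2. \tag{13}$$
If $E=0$, take $p=0$. Otherwise put
$$\omega=\max(\rho,E/2),\qquad J=\int_0^1\frac{w^2}\omega,\qquad p=\frac{E}{\sqrt2\,J}\,\frac w\omega.$$
Since $w^2\le(x^+)^2+(y^+)^2$, we have $t_w\le\rho$. Lemma 1.2(i) gives
$$0\le E-J=\int_0^1w^2\Big(\frac1\rho-\frac2E\Big)^+\le\int_0^{E/2}2t\Big(\frac1t-\frac2E\Big)dt=\frac E2.$$
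Thus $E/2\le J\le E$. Using $\omega\ge E/2$ and the pointwise inequality $w(x-y)\ge w^2$, we obtain
$$\|p\|^2\le\frac{E^2}{2J^2}\cdot\frac{2J}E\le2,\qquad \langle p,x-y\rangle\ge\frac E{\sqrt2}.$$
Moreover,
$$\langle p,b(x)\rangle\le\sqrt2\int_0^1\frac{w^+x^+}{\omega\,a_x}.$$
We split the last integral into two parts. On $\{a_x<E/2\}$, we use $w^+\le x^+$, $\omega\ge E/2$ and (9). This part is at most
$$\frac2E\int_0^{E/2}2\,da=2.$$
On $\{a_x\ge E/2\}$, we use the Cauchy–Schwarz inequality, $\omega\ge a_x$ and (9). This part is at most
$$J^{1/2}\Big(\int_{E/2}^\infty\frac{2\,da}{a^2}\Big)^{1/2}=2\sqrt{J/E}\le2.$$
Hence $\langle p,b(x)\rangle\le4\sqrt2<6$, and $p\in K(x)$. Interchanging $x$ and $y$ replaces $p$ by $-p$, so (13) holds.

By (11) and (13), the points $u=F(x)+p\in P(x)$ and $v=F(y)-p\in P(y)$ satisfy
$$\langle u-v,x-y\rangle\ge\|x-y\|^2-\sqrt2E+\sqrt2E=\|x-y\|^2.$$
Therefore $P\in\mathcal M(1,\kappa,\sqrt2)$.

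*Step 4: the residual.* Let $v\in P(x)$. We have
$$-F(x)=\ell+x^+\Big(\frac1{a_x}-1\Big)+x^-\Big(1+\frac1\sigma\Big).$$
If $a_x(1)\le1$, all three terms are nonnegative, and so $\|v\|\ge\ell-\sqrt2=r\sqrt{\log\kappa}$.

If $a_x(1)>1$, then (9) gives
$$\|b(x)\|^2=\int_\sigma^12a\Big(\frac1a-1\Big)^2da\ge2\log\frac1\sigma-3.$$
Since $-F(x)\ge b(x)$ wherever $b(x)>0$, we have $\langle-v,b(x)\rangle\ge\|b(x)\|^2-6$. Consequently,
$$\|v\|^2\ge2\langle-v,b(x)\rangle-\|b(x)\|^2\ge2\log\frac\kappa4-15\ge r^2(\log\kappa-9).\qquad\square$$

Next we transfer the example to finite dimension. An *evaluation* at $x$ reveals the entire set $P(x)$. A deterministic algorithm chooses its evaluation points adaptively and then outputs a point. No other restriction is placed on it.

**Theorem 3.2.** *Let $r>0$ and $\kappa=\xi/c>e^9$. For every deterministic algorithm on $\mathbb R^n$ that uses at most $n/3-1$ evaluations, there is $\widetilde P\in\mathcal M(c,\xi,r)$ with compact convex values such that*

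(i) *the inclusion $0\in\widetilde P(x)$ has a solution, and $d(0,\widetilde P(0))\le r(\sqrt{\log\kappa}+1)$;*

(ii) *the output $\hat x$ satisfies $d(0,\widetilde P(\hat x))\ge r\sqrt{\log\kappa-9}$.*

*Proof.* By scaling, we may use the constants and the mapping $P$ of (10). While the algorithm runs, we build a linear isometry $U$ from a growing subspace of $\mathbb R^n$ into $L^2(0,1)$, starting from the zero subspace.

When $x_k$ is queried, extend $U$ so that its domain contains $x_k$. Then extend it by at most two more dimensions so that
$$F(Ux_k)=Uf_k,\qquad b(Ux_k)=Ub_k$$
for some $f_k,b_k\in\mathbb R^n$. Answer with the set
$$Z_k=f_k+\{p\in\mathbb R^n:\|p\|\le\sqrt2,\ \langle p,b_k\rangle\le6\}.$$
Treat the output as one more query. At most $n$ dimensions are used in total. Finally, extend $U$ to all of $\mathbb R^n$, and put $\widetilde P(x)=U^*P(Ux)$.

The values of $P$ are weakly compact and convex, so those of $\widetilde P$ are compact and convex. The three conditions of Definition 1.1 pass from $P$ to $\widetilde P$. By construction,
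$$U^*P(Ux_k)\subset Z_k,\qquad UZ_k\subset P(Ux_k).$$
Hence $Z_k=\widetilde P(x_k)$, so all the answers were correct. The second inclusion and Theorem 3.1 give (ii).

The continuous selection $\widetilde F(x)=U^*F(Ux)$ of $\widetilde P$ satisfies (2). Thus $\langle\widetilde F(x),x\rangle>0$ on a sufficiently large sphere, and Brouwer's theorem gives a zero of $\widetilde F$. Also, $\|\widetilde F(0)\|\le\ell$. This proves (i). □

Theorems 2.1 and 3.2 locate the least residual that deterministic algorithms can guarantee at a cost independent of the dimension. It is $r(\sqrt{\log\kappa}+o(1))$ as $\kappa\to\infty$.

It remains to ask whether solvability returns when $\kappa$ is close to $1$. It does not.

**Theorem 3.3.** *Let $\mathcal H$ be infinite-dimensional. There are an absolute constant $t_0>0$ and a convex-valued $P\in\mathcal M(1,1,1)$ such that $d(0,P(x))\ge t_0$ for all $x$. For this $P$, every residual of system (4) in case (b) is also at least $t_0$.*

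*Proof.* We may take $\mathcal H=L^2(0,1)$. Let $t_1=1/50$ and $t_0=t_1e^{-3200}$. Let $\chi$ be the continuous function that equals $-1$ on $[0,t_0]$, equals $1$ on $[t_1,\infty)$, and is affine in $\log t$ between them. Then $\int_0^\infty2t\chi'(t)^2dt=1/400$. By Lemma 1.2, the mapping
$$\Phi(x)=x^+\chi(t_{x^+})-x^--t_0$$
is $1.05$-Lipschitz and satisfies $\|\Phi(x)-x\|\le2t_1+t_0\le0.06$.

Let $\mathcal Z$ be the set of functions $v$ for which there is $s\in(0,1]$ such that
$$v\le0\ \text{ a.e. on }(0,s),\qquad t_v(s)\ge t_0.$$
Every member of $\mathcal Z$ has norm at least $t_0$. The set $\mathcal Z$ is stable under adding a nonpositive function. It is also closed under sums, as one sees by taking the smaller of the two values of $s$.

Every $\Phi(x)$ belongs to $\mathcal Z$. Indeed, take $s=1$ if $\|x^+\|\le t_0$, and otherwise take $s$ with $t_{x^+}(s)=t_0$. In both cases $\Phi(x)=-|x|-t_0$ on $(0,s)$.

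We now make the mapping nonexpansive. Put $\beta(t)=\min\{1,(3-t)^+\}$ and
$$\Psi(x)=x+\beta(\|x\|)\big(\Phi(x)-x\big),\qquad F(x)=\Psi\big(x-\tfrac1{10}\Pi_4x\big),$$
where $\Pi_4$ is the projection onto the closed ball of radius $4$ about $0$. The mapping $\Psi$ is Lipschitz with constant $1.05+0.06=1.11$. On this ball, $F(x)=\Psi(0.9x)$ is therefore nonexpansive. For $\|x\|\ge4$, $F$ coincides with the nonexpansive mapping $I-\frac1{10}\Pi_4$. Splitting a segment where it meets the sphere shows that $F$ is nonexpansive everywhere. Furthermore,
$$\|F(x)-x\|\le\tfrac12\ \text{ for all }x,\qquad F(x)\in\mathcal Z\ \text{ if }\|x\|\le2.$$

Define
$$P(x)=F(x)+\{p:p\le0,\ \|p\|\le1\}.$$
The values are closed and convex, and conditions (i) and (iii) of Definition 1.1 hold with $\xi=r=1$. Given $x,y$, the function $w=(x-F(x))-(y-F(y))$ has norm at most $1$. Hence
$$u=F(x)-w^-\in P(x),\qquad v=F(y)-w^+\in P(y),\qquad u-v=x-y.$$
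This proves condition (ii) with $c=1$.

Every $v\in P(x)$ satisfies $\|v-x\|\le3/2$. If $\|x\|>2$, then $\|v\|>1/2$. If $\|x\|\le2$, then $v\in\mathcal Z$. In both cases $\|v\|\ge t_0$.

Finally, consider (4) in case (b). We may assume that $\|e_1\|+\|e_2\|\le1/2$. The identities $x=e_1+y-u$ and $y=e_2+x-v$ give $\|x\|,\|y\|\le2$. Therefore $e_1+e_2=u+v\in\mathcal Z$, and the residual is at least $t_0$. □

Since $\mathcal M(1,1,1)\subset\mathcal M(1,\kappa,1)$ for $\kappa\ge1$, Theorems 2.1, 3.1 and 3.3 together prove (1).

**Remark 3.1.** Estimates (16) and (21) of [1] apply the monotonicity inequality and the Lipschitz inequality to one prescribed pair of values. The assumptions do not provide either inequality for a prescribed pair. Theorem 3.3 shows that another proof cannot restore solvability: the system may have no solution even when the values are convex and $\Theta$ is arbitrarily small. This objection does not concern single-valued $P$ and $Q$.

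## 4. Concluding Remarks

For Lipschitz mappings that are strongly monotone for some selections and have values of radius at most $r$, the worst-case infimum of the residual in (3) is $r\sqrt{\log(\xi/c)+O(1)}$. It is positive even when $\xi=c$. The lower bounds use convex values and apply to the system of [1].

The upper bound is proved for a maximal monotone $W$, and we do not claim it for the coupled system with general kernels $\eta_i$. Algorithm 2.1 has a dimension-free cost, but we have not tried to make that cost small. Two questions remain open: the exact value of $\mathcal R(1)$, and whether the linear evaluation bound in Theorem 3.2 can be replaced by an exponential one.
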